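# The Worst-Case Length of Rules Grown with Set-Valued Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many literals the rule learner IREP++ can add to a rule before pruning it. Consider $N$ training patterns with $d$ categorical features, each having any number of levels. With set-valued splits chosen by FOIL gain, the worst-case length is $\Theta(\sqrt{dN}\log N)$ for $2\le d\le N^{1-\eta}$, where $\eta>0$ is fixed, and $\Theta(\log N)$ for $d=1$. For fixed $d\ge2$, the Gini metric raises the worst case to $N^{3/4}$, up to a logarithmic factor, and RIPPER's single-valued splits with negation raise it to $\Theta(N)$. The analysis also shows that on categorical data the FOIL rule can always be grown in $O(dN\log^3N)$ operations.

## 1 Introduction

IREP [6], RIPPER [3] and IREP++ [5] build a rule by repeatedly adding the literal that scores best on the patterns still covered. Every literal costs a pass over those patterns, so the length of the unpruned rule governs the time needed to grow it. The usual analysis [2, 3, 6] takes this length to be logarithmic, on the assumption that each literal discards a constant fraction of the data. The algorithms do not enforce that assumption. We know of no earlier worst-case bound in terms of $N$ and $d$ that improves on the trivial bound of one literal per pattern.

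Dain, Cunningham and Boyer [5] gave IREP++ literals that test membership in a set of levels. Using a proof due to Sudan, they showed that FOIL gain [9] is *sortable*: the best set is found by sorting the levels. They also tried the Gini metric, which has the same property [1]. They state that their algorithm often needs fewer literals per rule, although their experiments count rules rather than literals.

We ask whether set-valued splits force a rule to be short. They do, by an amount that depends on the metric. A step that makes little progress can only be optimal if, in every feature, most levels have nearly the same precision as the rule. The precision of the rule keeps rising, and a level can follow it only by losing patterns. This limits how many levels can survive for a long time. For FOIL gain we show that the resulting bound on the length is tight, including its logarithm, and we use the survival bound to obtain a nearly linear implementation.

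The closest earlier analysis is Radzik's treatment of the Newton–Dinkelbach method for maximizing a ratio [10]; see also [4]. Rule growing on one feature resembles that method, and our upper bound for $d=1$ adapts his argument. The argument needs later iterates to be available as candidates at earlier steps. This fails with two features, and our lower bound shows that logarithmic convergence fails with it.

## 2 Algorithm Overview

A grow set has at most $N\ge2$ patterns, at least one of them positive. There are $d$ categorical features, with no limit on the number of levels. The data may be noisy, so patterns with equal feature values may have different targets. We write $\Lambda=1+\ln N$.

For a set $X$ of patterns, let $p(X)$ and $n(X)$ count its positives and negatives. Its size is $q(X)=p(X)+n(X)$ and its *precision* is $r(X)=p(X)/q(X)$. Let $S_t$ be the set covered by the first $t$ literals, and let $\pi_t=r(S_t)$. Step $t$ leads from $S_t$ to $S_{t+1}$. At that step we identify a level with the patterns of $S_t$ that have it, and call the level *alive* if there are any.

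The *excess* of $X\subseteq S_t$ is $e(X)=p(X)-\pi_tq(X)$. The excesses of the levels of a feature sum to zero. The FOIL gain of $X$ is
$$G(X)=p(X)\ln\frac{r(X)}{\pi_t},$$
with $G(X)=0$ if $p(X)=0$. Since $1-1/z\le\ln z\le z-1$,
$$e(X)\le G(X)\le\frac{r(X)}{\pi_t}\,e(X).\tag{2.1}$$
The reduction in Gini impurity, multiplied by $q(S_t)$, is
$$\Gamma(X)=e(X)^2\left(\frac1{q(X)}+\frac1{q(S_t\setminus X)}\right),\tag{2.2}$$
and is zero for a trivial split.

We use the following known fact. If the living levels of a feature are sorted by decreasing precision, then some prefix maximizes $G$ over all unions of levels [5, Appendix A]. The same holds for $\Gamma$ [1].

**Algorithm 1:** GrowRule with set-valued splits

1. Start with the empty rule.
2. For each feature, sort the living levels by decreasing precision and score every prefix.
3. If no prefix has a positive score, return the rule.
4. Add the best prefix as a literal, discard the patterns that fail it, and go to step 2.

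Step 3 includes the usual stop when no negatives remain. Our results hold however ties are broken. The *length* of the rule is its number of literals, each counted once whatever the size of its set. Let $T_F(N,d)$ and $T_G(N,d)$ be the greatest possible lengths under FOIL gain and Gini.

## 3 Differences Between the Split Searches

Table 1 summarizes the three searches considered in [5].

| Literals | Metric | Features | Worst-case length |
|---|---|---|---|
| $f=c$ and $f\ne c$ | FOIL | $d\ge1$ | $\Theta(N)$ |
| Set-valued | Gini | fixed $d\ge2$ | $\Omega(N^{3/4})$ and $O((N\log N)^{3/4})$ |
| Set-valued | FOIL | $2\le d\le N^{1-\eta}$ | $\Theta(\sqrt{dN}\log N)$ |
| Set-valued | FOIL | $d=1$ | $\Theta(\log N)$ |

Table 1: Length of an unpruned rule.

**3.1 Single-Valued Splits.** With equality tests alone, a rule uses each feature at most once. RIPPER's negation option permits linear length. Take one feature and $3k$ patterns with distinct levels, $2k$ of them positive. While $\pi_t\ge2/3$, an equality test gains at most $\ln(3/2)<2/3$, and excluding a positive has no positive gain. By (2.1), excluding a negative gains at least $\pi_t$. The rule therefore excludes the $k$ negatives one at a time.

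**3.2 Set-Valued Splits.** In that example, a linear number of levels survive for a linear number of steps. Set-valued splits rule this out.

**THEOREM 3.1.** *After $t\ge1$ steps of Algorithm 1, each feature has at most $22N\Lambda^2/t$ living levels under FOIL gain, and at most $46(N\Lambda)^{3/2}/t$ under Gini.*

Every literal eliminates a level, so this also bounds the length. Our main result is that the bound for FOIL gain is attained.

**THEOREM 3.2.** *For FOIL gain the following hold.*

*(a) $T_F(N,d)\le10\sqrt{dN}\,\Lambda$ for all $N\ge2$ and $d\ge1$.*

*(b) There are absolute constants $c,C>0$ such that $T_F(N,d)\ge c\sqrt{dN}\ln(N/d)$ whenever $d\ge2$ and $N\ge Cd$. In the examples, at least $cN$ patterns remain covered for that many steps.*

*(c) $T_F(N,1)=\Theta(\log N)$.*

The proof of Theorem 3.1 needs only that the chosen literal scores at least as well as every categorical candidate. Thus it remains valid when numerical features are also present, and (a) then bounds the number of set-valued literals in the rule.

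**3.3 The Gini Metric.** Gini and FOIL gain search the same prefixes, but their worst cases have different exponents.

**THEOREM 3.3.** *$T_G(N,d)\le14\sqrt d\,(N\Lambda)^{3/4}$ for all $N\ge2$ and $d\ge1$. For $d\ge2$, $T_G(N,d)=\Omega(N^{3/4})$.*

FOIL gain was preferred in [5] because it produced fewer rules in experiments. Theorems 3.2 and 3.3 give it a separate advantage, in the worst-case length of a single rule. The upper bounds are proved in Appendix A and the lower bounds in Appendices B and C.

## 4 Speed

By Theorem 3.2, an implementation that reads every covered pattern for each literal has worst-case cost $\Omega(N^{3/2}\log N)$, even with two features. IREP++ sorts numerical features only once, following SLIQ [7]. This is not enough for categorical features, because the order of the levels changes as the rule grows. Theorem 3.1 shows that we can afford to repair and rescan the order at every step.

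**THEOREM 4.1.** *On categorical data, Algorithm 1 with FOIL gain can be executed in $O(dN\log^3N)$ operations, counting each arithmetic operation, logarithm and comparison as one.*

*Proof.* For each level, store its two counts and a list of its original patterns. For each feature, store the living levels in sorted order. A step scans these orders to find the best prefix. It then traverses the pattern lists of the eliminated levels. Each pattern not already discarded is marked, and its level in each feature has a count decremented. The changed levels are extracted, and those still alive are sorted and merged back among the unchanged ones.

Each pattern list is traversed at most once, and there are at most $dN$ count changes. Initialization, updates and sorting therefore cost $O(dN\log N)$. Scanning and merging are linear in the number of living levels. By Theorem 3.1, their total cost is of order at most
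$$d\Big(N+\sum_{t=1}^N\frac{22N\Lambda^2}{t}\Big)=O(dN\log^3N).\qquad\square$$

## 5 Summary

For any fixed number $d\ge2$ of categorical features, the longest rule that IREP++ can grow has $\Theta(\sqrt N\log N)$ literals, and every rule can be grown in nearly linear time. Replacing FOIL gain by Gini changes the exponent of the length from $1/2$ to $3/4$. Replacing sets by single values with negation changes it to $1$. These are worst-case results, and the examples use many levels. For Gini, a factor of $(\log N)^{3/4}$ remains between our bounds.

## A Proof that Few Levels Survive

Let $\delta_t=\pi_{t+1}-\pi_t$. This is a positive difference of fractions with denominators at most $N$, so $\delta_t\ge N^{-2}$. For a level $\ell$ alive at step $t$, put
$$\omega_t(\ell)=\frac{\delta_t}{|r(\ell)-\pi_t|+\delta_t}.$$

**LEMMA A.1.** *Fix a level $\ell$ and an integer $m\ge1$. The sum of $\omega_t(\ell)$ over the steps at which $q(\ell)=m$ is at most $4\Lambda$.*

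*Proof.* A level only loses patterns, so it has the same precision $r$ at all these steps. For $z\in[\pi_t,\pi_{t+1}]$ we have $\max(|r-z|,N^{-2})\le|r-\pi_t|+\delta_t$. These intervals have disjoint interiors, so the sum is at most
$$\int_0^1\frac{dz}{\max(|r-z|,N^{-2})}\le2+4\ln N.\qquad\square$$

*Proof of Theorem 3.1.* Fix a feature, and suppose that $K\ge1$ of its levels are alive after $t$ steps. Call them the survivors.

First consider FOIL gain. Since $\pi_0\ge1/N$, at most $\log_2N$ steps more than double the precision. At any other step $s$, (2.1) bounds the chosen gain by $2e(S_{s+1})\le2N\delta_s$. The union of the levels with positive excess has gain at least its excess, which is $\frac12\sum_\ell q(\ell)|r(\ell)-\pi_s|$. Hence
$$\sum_\ell\frac{q(\ell)}{\omega_s(\ell)}\le5N.$$
By the Cauchy–Schwarz inequality, the sum of $\omega_s(\ell)/q(\ell)$ over the survivors is at least $K^2/(5N)$.

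For a single survivor, Lemma A.1 bounds the sum of $\omega_s(\ell)/q(\ell)$ over all steps by $4\Lambda\sum_{m\le N}1/m\le4\Lambda^2$. Therefore
$$(t-\log_2N)\frac{K^2}{5N}\le4K\Lambda^2.$$
Since $K\le N$, this gives $tK\le22N\Lambda^2$.

Now consider Gini. By (2.2), the chosen score at step $s$ is at most $2N^2\delta_s^2$. For $z>0$, the union $X$ of the levels with $r(\ell)-\pi_s\ge z$ has $\Gamma(X)\ge q(X)z^2$. The same holds for the levels with $r(\ell)-\pi_s\le-z$. Thus the levels with $|r(\ell)-\pi_s|\ge z$ have total size at most $4N^2\delta_s^2/z^2$, and
$$\sum_\ell q(\ell)(r(\ell)-\pi_s)^2\le N\delta_s^2+\int_{\delta_s}^1 2z\,\frac{4N^2\delta_s^2}{z^2}\,dz\le(N+16N^2\ln N)\,\delta_s^2.$$
It follows that $\sum_\ell q(\ell)/\omega_s(\ell)^2\le32N^2\Lambda$. By the power mean inequality, the sum of $\omega_s(\ell)/\sqrt{q(\ell)}$ over the survivors is at least $K^{3/2}/(N\sqrt{32\Lambda})$.

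By Lemma A.1, a survivor of initial size $m$ contributes at most $8\Lambda\sqrt m$ over all steps. The initial sizes sum to at most $N$, so
$$\frac{tK^{3/2}}{N\sqrt{32\Lambda}}\le8\Lambda\sqrt{KN}.$$
This gives $tK\le46(N\Lambda)^{3/2}$. $\square$

*Proof of the upper bounds in Theorems 3.2 and 3.3.* If each feature has at most $Q/t$ living levels after $t$ steps, the length is at most $t+dQ/t$. Taking $t=\lceil\sqrt{dQ}\rceil$ bounds it by $2\sqrt{dQ}+1$. This proves Theorem 3.2(a) and the upper bound for Gini.

For $d=1$ we follow Radzik's product argument [10]. Put $\lambda_t=\ln(\pi_{t+1}/\pi_t)$, which lies in $[N^{-2},\ln N]$. With one feature, $S_{t+2}$ is a union of levels at step $t$, so
$$p(S_{t+2})(\lambda_t+\lambda_{t+1})\le p(S_{t+1})\lambda_t.$$
Writing $a=p(S_{t+2})/p(S_{t+1})$, we obtain $a^2\lambda_{t+1}/\lambda_t\le a(1-a)\le1/4$. Thus $p(S_{t+1})^2\lambda_t$ falls by a factor of at least four at each step. It lies between $N^{-2}$ and $N^2\ln N$, so there are $O(\log N)$ steps. $\square$

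## B Proof that the Bound for FOIL Gain is Attained

**B.1 Schedules.** We first prescribe how the counts should evolve and then find data that follow the prescription. A count vector is a pair (positives, negatives), and vectors are compared coordinatewise.

**DEFINITION B.1.** *A schedule assigns to each step $t<T$ a feature $f(t)$, a new level $\ell_t$ of that feature, and nonzero count vectors $v_t(0)\ge\dots\ge v_t(t)\ge0$. For each step $s$ and feature $f$, the total loss*
$$\sum_{t>s,\ f(t)=f}\big(v_t(s)-v_t(s+1)\big)$$
*must be zero if $f=f(s)$, and at most $v_s(s)$ otherwise.*

Every schedule can be realized. Give each feature one further level, its *reservoir*. For each step $s$, create a *batch* of patterns with counts $v_s(s)$ and give them level $\ell_s$ in feature $f(s)$. In every other feature $f$, give $v_t(s)-v_t(s+1)$ of them level $\ell_t$, for each $t>s$ with $f(t)=f$, and put the rest in the reservoir. Finally, add any *core* of patterns lying in all the reservoirs.

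Removing $\ell_0,\dots,\ell_{s-1}$ then removes exactly the first $s$ batches, and leaves each $\ell_t$ with $t\ge s$ with counts $v_t(s)$. The next lemma tells us when Algorithm 1 makes these removals.

**LEMMA B.1.** *Suppose that $\pi_t\ge1/2$ and that each feature has a designated reservoir. Let $B$ be another level, with $e(B)=-g<0$, and call the remaining living levels waiting. Suppose that in each feature the waiting levels have positive excesses with sum at most $g/4$. Suppose also that those in the feature of $B$ have precision greater than $r(S_t\setminus B)$. Then FOIL gain chooses $S_{t+1}=S_t\setminus B$.*

*Proof.* By (2.1), $S_t\setminus B$ has gain at least $g$, while a set with excess at most $g/4$ has gain at most $g/2$. In the other features the reservoir has nonpositive excess, so every candidate has excess at most $g/4$.

In the feature of $B$, the reservoir has excess at least $3g/4$ and precision at most $r(S_t\setminus B)$. The sorted order is therefore the waiting levels, then the reservoir, then $B$. So $S_t\setminus B$ is a prefix, and every other prefix has excess at most $g/4$. $\square$

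**B.2 One Feature.** For $0\le i\le T$, let level $\ell_i$ have size $2T\cdot16^{T-i}$ and precision $\frac12+\frac i{2T}$. Suppose that $\ell_i,\dots,\ell_T$ remain, with $i<T$. Then $\pi_i=r(\ell_i)+\theta/(2T)$, where $0<\theta\le\sum_{a\ge1}a16^{-a}=16/225$.

In units of $16^{T-i}$, level $\ell_{i+a}$ has excess $(a-\theta)16^{-a}$. This exceeds $0.05$ for $a=1$, and its sum over $a\ge2$ is below $0.01$. The bound on $\theta$ at the next step gives $\pi_{i+1}<r(\ell_{i+a})$ for $a\ge2$. Lemma B.1 therefore applies with $B=\ell_i$ and reservoir $\ell_{i+1}$. We obtain $T$ steps from $O(T16^T)$ patterns, which completes Theorem 3.2(c).

**B.3 Several Features.** We now prove Theorem 3.2(b). The construction must realize both logarithms in Theorem 3.1. Within a *window* of steps, the precision of the rule approaches that of the waiting levels geometrically, which gives the logarithm of Lemma A.1. Between windows the levels shrink slightly, and they pass through logarithmically many scales, which gives the harmonic sum.

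*Parameters.* Let $J$ exceed a sufficiently large absolute constant. Put $x=16^J$, $k=x^4$ and $n^*=\lceil500dk^2/J^2\rceil$. For $0\le i<J$ put
$$M_i=(7/16)^ix^3,\qquad j_i=x/2^i,\qquad w_i=\frac{dk}{J^2M_i},\qquad L_i=\lfloor Jw_i\rfloor.$$
Then $j_i$ and $M_i/16$ are integers, $x^2\le M_i\le x^3$, and $w_i\ge4$. Also
$$\frac{kj_i}{M_i}\ge x^2,\qquad\frac{kj_i}{M_i^2}=\frac{(128/49)^i}{x}\le x^{-1/2},\qquad500\le\frac{n^*}{kM_iw_i}\le501.\tag{B.1}$$

There are $J$ *phases*. Phase $i$ has a window for each $m=M_i-1,\dots,7M_i/8$, in that order, and each window has $L_i$ steps. The total number of steps satisfies $dk/16\le T\le dk/8$. Let $f(t)=t\bmod d$, so that each feature has at most $k$ scheduled levels. Write $i(t)$ for the phase of step $t$.

The *tilt* of a count vector $(p,n)$ is $p/n-1$, which increases with its precision. The *unit* of window $m$ in phase $i$ is $(m+j_i,m)$, with tilt $\rho=j_i/m$. The preceding window has tilt $j_i/(m+1)$. This holds across phases too, because the last unit of phase $i-1$ is $2(M_i+j_i,M_i)$.

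Let $c_t=4k$ if $t$ is the first or last step of a phase. Let $c_t=\lceil64k/M_{i(t)}\rceil$ if $t$ is any other first or last step of a window, and let $c_t=1$ otherwise. In phase $i$ the values of the first two kinds sum to at most
$$8k+\frac{M_i}4\Big(\frac{64k}{M_i}+1\Big)\le24.5k.\tag{B.2}$$

Batch $t$ consists of $c_t$ units of its window, less $h_t$ positives, where $h_t$ is defined next. The core has $n^*$ negatives. These choices already determine $n_t=n(S_t)$. The batches contain at most $x^3(T+25Jk)\le n^*$ negatives, so $n^*\le n_t\le2n^*$.

*The positives.* Set $p(S_0)=n_0+\lfloor n_0j_0/M_0\rfloor$. Let $u_t$ be the tilt of $S_t$. In a window of tilt $\rho$ in phase $i$, define recursively the *gap* $D_t$ and the number $h_t$ by
$$D_t=(1+\rho)n_t-p(S_t)=n_t(\rho-u_t),\qquad h_t=\lceil D_t/w_i\rceil.$$
The core receives the positives that remain after the last step.

Removing batch $t$ lowers the gap by exactly $h_t$. Starting a new window raises it by $n_tj_i/(m(m+1))$. This increase lies in $[\Delta_i,3\Delta_i]$, where $\Delta_i=n^*j_i/M_i^2$. The initial gap likewise lies in $[\Delta_0,3\Delta_0]$. By (B.1), $\Delta_i$ increases with $i$ and $\Delta_i\ge xw_i$.

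While the gap is at least $w_i$, a step multiplies it by a factor between $1-2/w_i$ and $1-1/w_i$. We have
$$(1-2/w_i)^{L_i}\ge16^{-J}=1/x,\qquad(1-1/w_i)^{L_i}\le1/2.$$
By induction, the gap stays in $[w_i,6\Delta_i]$ throughout each window, including just after its last step. Hence, by (B.1),
$$0<h_t\le12\Delta_i/w_i\le6012\,x^{-1/2}M_i\le M_i/4.\tag{B.3}$$

*The schedule.* For $s\le t$, let $V_t(s)$ be the unit of the window containing step $s$, multiplied by
$$a_t(s)=\big\lceil c_t/2^{\,i(t)-i(s)}\big\rceil.$$
By (B.2), in each feature $f$,
$$\sum_{t\ge s,\ f(t)=f}a_t(s)\le k+24.5k\,(1+\tfrac12+\tfrac14+\cdots)=50k.\tag{B.4}$$
Set $v_t(s)=V_t(s-1)$ if $s\ge1$ and $f(t)=f(s-1)$, and set $v_t(s)=V_t(s)$ otherwise. When $s=t$, also subtract $h_t$ positives. Since $d\ge2$, we have $f(t)\ne f(t-1)$, so $v_t(t)$ is the batch specified above.

We check Definition B.1. No step changes the later levels of its own feature. Step $s$ must supply the $h_{s+1}$ positives subtracted from $\ell_{s+1}$. All other losses come from changes of window. These are supplied by the last step of the old window in every feature but its own, and by the first step of the new window in that remaining feature. There are two cases.

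* Within a phase, a level of multiplicity $a$ loses $a(1,1)$. By (B.4), a feature loses at most $50k$ patterns of each class.
* On entering phase $i$, a multiplicity $a$ becomes $a'\in\{2a-1,2a\}$. The level loses $(2a-a')(M_i+j_i,M_i)+a'(1,1)$. A feature therefore loses at most $k(M_i+j_i)+50k\le3kM_i$ patterns of each class.

All losses are nonnegative. By (B.3), after setting aside $h_{s+1}$ positives, batch $s$ has at least $(7c_s/8-1/2)M_{i(s)}>0$ patterns of each class. This is at least $50k$ at either end of a window, and at least $3kM_{i(s)}$ at either end of a phase. So we have a schedule.

*The algorithm follows the schedule.* Consider step $s$, in a window of tilt $\rho$ in phase $i$. A level with $n$ negatives and tilt $u$ has excess $(1-\pi_s)\,n\,(u-u_s)$.

Before the subtraction of $h_s$, every living scheduled level has tilt in $(u_s,\rho]$. For a level still carrying the preceding unit, this holds because the preceding window ended with a positive gap. By (B.4), the scheduled levels of one feature have at most $100kM_i$ negatives. Their excesses are therefore positive, with sum at most
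$$(1-\pi_s)\,100kM_i\,\frac{D_s}{n^*}\le(1-\pi_s)\frac{D_s}{5w_i}\le(1-\pi_s)\frac{h_s}5.$$
After the subtraction, $\ell_s$ has excess at most $-\frac45(1-\pi_s)h_s$.

The prescribed precisions thus increase from $\pi_0\ge1/2$. In particular the core receives a positive number of positives, so the grow set exists. The waiting levels of feature $f(s)$ have tilt $\rho$, which exceeds $u_{s+1}$ because $D_s-h_s>0$. Lemma B.1 now applies at every step, with $B=\ell_s$.

The grow set has at most $6n^*$ patterns. Given $N\ge Cd$, choose the largest $J$ with $6n^*\le N$. Then $J=\Theta(\log(N/d))$ and $n^*=\Theta(dk^2/J^2)=\Theta(N)$. Consequently
$$T\ge dk/16=\Omega\big(\sqrt{dN}\log(N/d)\big),$$
and the core remains covered for all $T$ steps. $\square$

## C Proof of the Lower Bound for Gini

Call $|r(\ell)-\pi_t|$ the *deviation* of a level, and put $y(\ell)=e(\ell)^2/q(\ell)$.

**LEMMA C.1.** *Let $B$ be a level with $e(B)<0$ and $12q(B)\le q(S_t)$. Suppose that in each feature the sum of $y$ over the levels other than $B$ is at most $y(B)/16$. Suppose also that the other levels in the feature of $B$ have at most one tenth of its deviation. Then Gini chooses $S_{t+1}=S_t\setminus B$.*

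*Proof.* For a given feature, let the vector $\varphi$ assign $r(\ell)-\pi_t$ to each pattern of level $\ell$. For a union $X$ of levels, $\Gamma(X)$ is the squared norm of the projection of $\varphi$ onto the span of the indicators of $X$ and $S_t\setminus X$. In any feature other than that of $B$, this gives $\Gamma(X)\le\|\varphi\|^2<y(B)\le\Gamma(B)$.

In the feature of $B$, let $X$ be the side containing $B$, and suppose that $q(X)=(1+z)q(B)$ with $z>0$. If $z\ge1$, we project the parts of $\varphi$ on and off $B$ separately and obtain
$$\sqrt{\Gamma(X)}\le\big(2^{-1/2}+\tfrac14\big)\sqrt{y(B)}<\sqrt{\Gamma(B)}.$$
If $z<1$, then both $|e(X)/e(B)|$ and $q(S_t\setminus B)/q(S_t\setminus X)$ are at most $1+z/10$. By (2.2),
$$\Gamma(X)/\Gamma(B)\le(1+z/10)^3/(1+z)<1.\qquad\square$$

We use two features, numbered 0 and 1, and make any others constant. Fix a sufficiently small $\varepsilon>0$, and let $M$ be a multiple of ten that is sufficiently large in terms of $\varepsilon$. Until the last paragraph, implied constants do not depend on $\varepsilon$. Put
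$$L=2\lceil\varepsilon M^2\rceil,\qquad h=\lceil\varepsilon^{3/4}M^{3/2}\rceil,\qquad U_m=(m+1,m).$$

*The schedule.* There is a round for each $m=M,M-1,\dots,0.9M+1$. It removes a level $A_m$, a level $B_m$, and then $L$ small levels. The features alternate, starting with feature 0. When round $m$ begins, every remaining small level has counts $U_m$ and every remaining $A$ or $B$ level has counts $4LU_m$, except that $A_m$ lacks $h$ positives. The round makes the following changes.

* Removing $A_m$ updates feature 1. Its levels belonging to later rounds change from multiples of $U_m$ to the same multiples of $U_{m-1}$. Its small levels belonging to this round become $(2,2)$. In addition, $B_m$ loses $h'_m$ positives.
* Removing $B_m$ updates the later and small levels of feature 0 in the same way. In addition, $A_{m-1}$, if it exists, loses $h$ positives, and the first small level loses one.
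* Each small level is removed with counts $(1,2)$. Its positive pattern belongs to the next small level of the round, if there is one.

The core has $M^4$ negatives. The batches have at most $LM^2\le M^4$, so the number $n$ of covered negatives stays in $[M^4,2M^4]$.

Let $\sigma$ be the number of covered positives minus $n$. Start with $\sigma=\lfloor n/M\rfloor$, and choose $h'_m$ so that round $m$ ends with $\sigma=\lfloor n/(m-1)\rfloor$. This also fixes the positives of the core. The round removes $8Lm+2L$ negatives and lowers $\sigma$ by $7L-h-h'_m$. With $n$ taken at the start of the round, it follows that
$$h'_m=\frac n{m(m-1)}-L+O(M^{3/2})=\Theta(M^2).$$
The batches of $A_m$ and $B_m$ each have at least $3LM$ patterns of each class. Each must supply at most $(M/10)(4.5L)+LM/2+O(M^2)\le2LM$ of each class. Definition B.1 is therefore satisfied.

*The algorithm follows the schedule.* Throughout round $m$ we have $|\sigma-n/m|=O(M^2)$. Thus $\pi_t$ is within $O(M^{-2})$ of the precisions of $U_m$ and $U_{m-1}$, and within $O(1/M)$ of $1/2$.

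The scheduled levels have total size $O(\varepsilon M^4)$, and each $A$ or $B$ level has size $\Theta(\varepsilon M^3)$. A reservoir has size at least $M^4$, and its excess cancels that of the other levels in its feature. Its excess is therefore $O(\varepsilon M^2)$ in absolute value, except at the step removing $B_m$, when it is $O(M^2)$. These facts give Table 2.

| Levels | Deviation | Sum of $y$ |
|---|---|---|
| Multiples of $U_m$ or $U_{m-1}$ | $O(M^{-2})$ | $O(\varepsilon)$ |
| Counts $(2,2)$ | $O(M^{-1})$ | $O(\varepsilon)$ |
| Reservoirs | $O(M^{-2})$ | $O(\varepsilon^2)$, or $O(1)$ when removing $B_m$ |
| $A$ level lacking $h$ positives | $\Theta(\varepsilon^{-1/4}M^{-3/2})$ | $\Theta(\varepsilon^{1/2})$ |
| $B_m$ lacking $h'_m$ positives | $\Theta(\varepsilon^{-1}M^{-1})$ | $\Theta(M/\varepsilon)$ |
| Counts $(1,2)$ | $\Theta(1)$ | $\Theta(1)$ |

Table 2: The levels during round $m$. Those in the last three rows have negative excess.

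When $A_m$ is due, all other levels are in rows 1 and 3. When $B_m$ is due, they are in rows 1 to 3. When a small level is due, they are in rows 1 to 4. In each case the hypotheses of Lemma C.1 hold for small $\varepsilon$ and large $M$.

With $\varepsilon$ now fixed, the algorithm takes at least $LM/10=\Omega(M^3)$ steps on $O(M^4)$ patterns. This completes the proof of Theorem 3.3. $\square$

## References

[1] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone. *Classification and Regression Trees*. Chapman and Hall/CRC, 1984.

[2] W. W. Cohen. Efficient pruning methods for separate-and-conquer rule learning systems. In *Proceedings of the Thirteenth International Joint Conference on Artificial Intelligence*, 1993.

[3] W. W. Cohen. Fast effective rule induction. In *Proceedings of the Twelfth International Conference on Machine Learning*, 1995.

[4] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.

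[5] O. Dain, R. K. Cunningham, and S. Boyer. IREP++, a faster rule learning algorithm. In *Proceedings of the SIAM International Conference on Data Mining*, 2004.

[6] J. Fürnkranz and G. Widmer. Incremental reduced error pruning. In *Proceedings of the Eleventh International Conference on Machine Learning*, 1994.

[7] M. Mehta, R. Agrawal, and J. Rissanen. SLIQ: A fast scalable classifier for data mining. In *Proceedings of the Fifth International Conference on Extending Database Technology*, pages 18–32, 1996.

[8] J. R. Quinlan. *C4.5: Programs for Machine Learning*. Morgan Kaufmann, 1993.

[9] J. R. Quinlan. Learning logical definitions from relations. *Machine Learning*, 5:239–266, 1990.

[10] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proceedings of the 33rd Annual Symposium on Foundations of Computer Science*, 1992.
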